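# Minimum Congestion Mapping by Recursive Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of mapping a workload of communicating processes into a capacitated network on $n$ nodes. For workloads that are trees of depth $d$, Bansal, Lee, Nagarajan and Zafer gave a randomized $n^{O(d)}$-time algorithm. Provided that some mapping respects the capacities, it pays at most twice the cost of the best such mapping and exceeds capacities by a factor of $O(d^2\log(nd))$. Their proof rounds a Sherali-Adams type linear program.

We give a short proof of this theorem that uses no linear programming and no probability. The algorithm is a deterministic recursive greedy procedure whose only subroutine is shortest paths, and its analysis is one induction. It also lowers the capacity violation to $O(d\log n)$. A similar computation reproves the same authors' reduction from online mapping with known durations to mapping a single workload. For depth-$d$ trees it gives competitive ratio $O(d\log(nD))$, where $D$ is the ratio of the longest to the shortest duration.

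## 1 Introduction

A cloud provider owns a network of servers and links, called the *substrate*. Its customers submit *workloads*, which are graphs whose vertices are processes and whose edges carry traffic. The provider must choose a server for each process and a path for each edge, while keeping every load small relative to the corresponding capacity.

Bansal, Lee, Nagarajan and Zafer [4] showed that this task reduces to a minimum-cost problem for one workload, called SingleMap. They then gave a bicriteria approximation for SingleMap on trees of small depth. The difficulty is that different subtrees compete for the same servers and links, so they cannot be optimized separately. In [4] this is handled by an LP that conditions on the positions of all ancestors of a process. We show that it is enough to map the subtrees one after another, raising the price of each resource as it is used.

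### 1.1 Model

**Mappings:** The substrate is a simple graph $G=(V,E)$ with $n\ge2$ nodes. Nodes and edges are both called *elements*. We write $U=V\cup E$ and $m=|U|\le n^2$. Element $e$ has capacity $c_e\ge0$. A workload is a graph $H=(W,F)$ with processing demands $g:W\to\mathbb R_+$ and traffic demands $b:F\to\mathbb R_+$. All input numbers are rational.

A *mapping* assigns each process to a node, and each edge of $H$ to a single path between the images of its ends. The *load* of an element is the total demand placed on it, counting processing demand for nodes and traffic demand for edges. Its *congestion* is its load divided by its capacity, where $0/0=0$ and a positive load on capacity zero gives $\infty$. We use the same letter $x$ for a mapping and for its congestion vector $(x(e))_{e\in U}$. The mapping is *valid* if $x(e)\le1$ for all $e$. These definitions also apply to mappings of a part of $H$.

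**Single Workload Mapping:** In SingleMap we are also given a cost $\alpha_e\ge0$ per unit of load on each element, so that
$$\operatorname{cost}(x)=\sum_{e\in U}\alpha_ec_e\,x(e).$$
Let $\mathsf{Opt}$ be the least cost of a valid mapping. Whenever a valid mapping exists, a $(\rho_1,\rho_2)$ *bicriteria approximation* must return a mapping of cost at most $\rho_1\mathsf{Opt}$ with congestion at most $\rho_2$ on every element.

**Online Mapping:** In online GraphMap with known durations, workloads $H_1,H_2,\dots$ arrive one at a time. Workload $H_i$ announces the closed time interval $I_i$, of positive length, during which it is present. It must immediately receive a permanent mapping $x_i$. The objective is to minimize $\max_{e,t}\sum_{i:\,t\in I_i}x_i(e)$. We let $D$ be the ratio of the longest to the shortest interval length.

### 1.2 Our Results and Techniques

The following theorem is proved in Section 2.

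**Theorem 1.1** *There is a deterministic $\big(2,\ (d+2)\log_2(4m)\big)$ bicriteria approximation algorithm for* SingleMap *on tree workloads of depth $d\ge1$. Its running time is $n^{d+1}$ times a polynomial in the input length.*

Since $(d+2)\log_2(4m)=O(d\log n)$, this implies the $(2,O(d^2\log(nd)))$ guarantee of [4, Theorem 1.1]. The time bound $n^{O(d)}$ stated there leaves the polynomial dependence on the input length implicit. Demands, capacities, costs and degrees are arbitrary.

The algorithm keeps a price on each element, which grows exponentially with its congestion. We compare the growth of the total price with what a valid mapping $x^*$ would pay. A subtree that is mapped late faces prices already raised by its siblings. But $x^*\le1$, so if the total price rises by $\Delta$, then the price of $x^*$ rises by at most $\Delta$. Each level of the tree therefore subtracts just one from the coefficient of $\Delta$ in our invariant. This observation replaces the lifted LP, the rounding of vertices and paths, and the concentration bounds of [4].

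Section 3, which is not needed for Theorem 1.1, applies the same observation to a sequence of workloads.

**Theorem 1.2** *Online* GraphMap *with known durations has:*

- *An $O((\rho_1+\rho_2)\log(nD))$-competitive algorithm, given a $(\rho_1,\rho_2)$ bicriteria approximation for* SingleMap *on the arriving workloads.*
- *A deterministic $O(d\log(nD))$-competitive algorithm when all workloads are trees of depth at most $d$, where $d\ge1$. Each arrival takes $n^{d+1}$ times polynomial time.*

The first part is the online theorem of [4, Theorem 3.1]. If the given approximation is randomized, the bound holds whenever its calls succeed. The second part improves on the ratio $O(d^2\log(nd)\log(nD))$ obtained by composing the two theorems of [4].

### 1.3 Related Work

Lifted LPs over trees have since been used for other problems with packing constraints. Building on Guo et al. [8], Dinitz, Kortsarz and Li [6] round such an LP for labelings of binary trees. Their exponential moment bound gives a violation that is linear in the depth and logarithmic in the number of constraints. Li, Xu and Zhang [9] use related methods for robust $s$-$t$ paths, and Bamas, Li and Rohwedder [3] treat a broad class of dynamic programs. A linear dependence on depth is thus familiar from this line of work. These proofs all construct an LP, round it recursively and prove a tail bound. Our contribution is that none of these steps is needed here.

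The closest algorithm in design is that of Wang, Zafer and Leung [11], who place tree workloads online without an LP. They consider tree substrates and a restricted class of "cycle-free" placements. Their ratio is $O(\log^{1+h}n)$, where $h$ is the largest number of branching processes without a prescribed position on a root-leaf path. So they lose a logarithmic factor at each level, whereas our loss per level is additive. W. Li [10] recently used a deterministic recursive construction for max-min degree arborescences, choosing subtrees by their cost plus a charge for what they block. That construction rounds a solution of a path LP.

The ingredients of our proof are classical. Exponential prices, and the step that absorbs the price of the optimum into the potential, come from the online routing analysis of Aspnes et al. [1]. The product form of the update is as in Garg and Könemann [7]. Trying every position and then solving subproblems in sequence, with an additive loss per level, is the recursive greedy method, as in Chekuri and Pál [5]. In Section 3, pricing element-time pairs and doubling an estimate of the optimum follow [2, 4]. A discounted potential takes the place of the induction over time windows in [4].

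## 2 Single Workload Mapping on Trees

In this section we prove Theorem 1.1. It helps to see first why fixed prices are not enough. With fixed prices, all leaves of a star with identical demands prefer the same node, and will overload it. Prices must therefore change between one child and the next. We do this at every level of the tree.

**Notation:** The root $r$ of $H$ has *level* $0$, and a child of a level-$\ell$ process has level $\ell+1\le d$. The *branch* of a process $p$ consists of the subtree rooted at $p$ and the edge from $p$ to its parent. A mapping of this branch is *anchored at $u$* if the parent is taken to be at node $u$. The parent's own processing demand is not part of the branch.

Given $u$, a *move* of $p$ to $v$ places $p$ at node $v$ and routes its parent edge along a $u$-$v$ path. A mapping of the branch is thus a move of $p$ to some $v$, together with mappings of the children's branches anchored at $v$. Congestion vectors and costs add over these parts. For the root there is no anchor and no path, and its branch is $H$.

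A *price vector* is a vector $y\in\mathbb R_{>0}^U$. We write $|y|=\sum_e y(e)$ and $y\cdot x=\sum_e y(e)x(e)$. Let $K=d+2$.

### 2.1 Algorithm

The following procedure takes a process $p$ at level $\ell$ with children $q_1,\dots,q_k$ (possibly $k=0$), an anchor $u$ and prices $y$. It returns a mapping $x$ of the branch of $p$ anchored at $u$, and new prices $y'$.

**Embed$(p,u,y)$:**

1. For each node $v$ to which $p$ has a valid move, run the following *trial*. Every trial starts from the same prices $y$.
   - Choose a valid move $a$ of $p$ to $v$ that minimizes $\operatorname{cost}(a)+y\cdot a$.
   - Set $y_0(e)=y(e)\,(1+a(e)/K)$ for all $e\in U$.
   - For $i=1,\dots,k$, let $(x_i,y_i)=\text{Embed}(q_i,v,y_{i-1})$. Abandon the trial if a call fails.
   - The outcome of the trial is $x=a+x_1+\dots+x_k$ and $y'=y_k$.
2. Return the outcome that minimizes $\operatorname{cost}(x)+(\ell+1)(|y'|-|y|)$. Fail if no trial was completed.

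Choosing $a$ is a shortest path computation. If $f$ is the parent edge of $p$, a move to $v$ is valid exactly when $c_v\ge g(p)$ and each edge of its path has $c_e\ge b(f)$. Such an edge has length $\alpha_eb(f)+y(e)\,b(f)/c_e$.

The ratio $y'(e)/y(e)$ is the product of the factors $1+a(e)/K$ over the moves $a$ that make up $x$. These moves are valid, and $1+s\ge2^s$ for $s\in[0,1]$. Hence
$$y'(e)\ \ge\ 2^{x(e)/K}\,y(e)\qquad\forall e\in U.\tag{1}$$
In particular, prices never decrease within a trial.

**The main loop:** Let $\mu$ be the least positive demand times the least positive $\alpha_e$, or $\mu=1$ if either does not exist. Every mapping has cost either $0$ or at least $\mu$. For $\lambda=\mu/2,\ \mu,\ 2\mu,\dots$, run Embed on the root with all prices equal to $\lambda/m$. Stop at the first run with $|y'|\le4\lambda$, and output its mapping.

### 2.2 Analysis

The analysis rests on one inequality.

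**Lemma 2.1** *Let $p$ have level $\ell$, and let $x^*$ be a valid mapping of its branch anchored at $u$. Then for any prices $y$, the call* Embed$(p,u,y)$ *returns a pair $(x,y')$ with*
$$\operatorname{cost}(x)+(\ell+1)\big(|y'|-|y|\big)\ \le\ \operatorname{cost}(x^*)+y\cdot x^*.\tag{2}$$

We first deduce the theorem.

**Proof (Theorem 1.1):** Apply the lemma at the root, with $x^*$ an optimal valid mapping. Since $y\cdot x^*\le|y|=\lambda$, every run satisfies
$$\operatorname{cost}(x)+|y'|\ \le\ \mathsf{Opt}+2\lambda.\tag{3}$$
So any run with $\lambda\ge\mathsf{Opt}/2$ stops the loop. In the last run, therefore, either $\lambda<\mathsf{Opt}$ or $\lambda=\mu/2$.

*Cost.* As $|y'|\ge\lambda$, inequality (3) gives $\operatorname{cost}(x)\le\mathsf{Opt}+\lambda$. If $\lambda\le\mathsf{Opt}$, this is at most $2\,\mathsf{Opt}$. Otherwise $\mathsf{Opt}<\lambda=\mu/2$, so $\operatorname{cost}(x)<\mu$ and the cost is zero.

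*Congestion.* By (1) and the stopping rule, $2^{x(e)/K}\lambda/m\le y'(e)\le4\lambda$. Thus $x(e)\le K\log_2(4m)$ for every $e$.

*Time.* The number of runs is $O(\log(2+\mathsf{Opt}/\mu))$, which is polynomial in the input length. A call on $p$ makes at most $n$ calls on each child, so a run has at most $|W|\,n^{d+1}$ trials. Each price is $\lambda/m$ times a product of at most $|W|$ factors $1+a(e)/K$, and so has polynomial bit length. Apart from its recursive calls, each trial therefore takes polynomial time. ■

**Proof (Lemma 2.1):** We use induction from the leaves upwards. A leaf is the case $k=0$ of the following argument.

Let $v$ be the node where $x^*$ places $p$. Write $x^*=a^*+x_1^*+\dots+x_k^*$, where $a^*$ is a move of $p$ to $v$ and $x_i^*$ maps the branch of $q_i$ anchored at $v$. All these parts are valid, so by induction the trial for $v$ is completed. Step 2 minimizes the left side of (2), so it suffices to prove (2) for the outcome $(x,y')$ of this trial.

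We have $|y_0|-|y|=y\cdot a/K$ and $\ell+2\le K$. By the choice of $a$,
$$\operatorname{cost}(a)+(\ell+2)\big(|y_0|-|y|\big)\ \le\ \operatorname{cost}(a)+y\cdot a\ \le\ \operatorname{cost}(a^*)+y\cdot a^*.$$
The children have level $\ell+1$, so induction gives, for $i=1,\dots,k$,
$$\operatorname{cost}(x_i)+(\ell+2)\big(|y_i|-|y_{i-1}|\big)\ \le\ \operatorname{cost}(x_i^*)+y_{i-1}\cdot x_i^*.$$
Add these $k+1$ inequalities. The price differences telescope, and every price vector on the right is coordinatewise at most $y'$. Hence
$$\operatorname{cost}(x)+(\ell+2)\big(|y'|-|y|\big)\ \le\ \operatorname{cost}(x^*)+y'\cdot x^*.$$
Finally, $y'\ge y$ and $x^*\le1$ give
$$y'\cdot x^*\ =\ y\cdot x^*+(y'-y)\cdot x^*\ \le\ y\cdot x^*+\big(|y'|-|y|\big).$$
Combining the last two displays yields (2). ■

## 3 Online Framework

In this section we prove Theorem 1.2. Both parts use the same kind of subroutine. A *$\kappa$-oracle* receives a workload and prices $y$. If the workload has a valid mapping, the oracle returns a mapping $x$ and a vector $z\in\mathbb R_+^U$ such that
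$$1+z(e)\ge2^{x(e)/\kappa}\quad\forall e\in U,\qquad\text{and}\qquad y\cdot z\le y\cdot x^*\quad\text{for every valid }x^*.\tag{4}$$

- A $(\rho_1,\rho_2)$ bicriteria approximation gives an oracle with $\kappa=\max\{\rho_1,\rho_2\}$. Run it with $\alpha_e=y(e)/c_e$ (and $\alpha_e=0$ if $c_e=0$), so that $\operatorname{cost}(x)=y\cdot x$, and set $z=x/\kappa$. The first inequality holds because $z\le1$, and the second because $\kappa\ge\rho_1$.
- On trees of depth at most $d$, Embed gives an oracle with $\kappa=d+2$. Run it once on the root with zero costs and prices $y$, and set $z(e)=y'(e)/y(e)-1$. Then (4) follows from (1) and (2).

It thus suffices to turn a $\kappa$-oracle into an $O(\kappa\log(mD))$-competitive algorithm.

### 3.1 Algorithm

Assume for now that some offline solution $x_1^*,x_2^*,\dots$ has congestion at most $1$. Keep a price vector $y_t$ for every time $t\in\mathbb R$, initially all ones. When $H_i$ arrives:

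1. Call the oracle with prices $Y_i=\int_{I_i}y_t\,dt$ to get $(x_i,z_i)$, and map $H_i$ by $x_i$.
2. Multiply $y_t(e)$ by $1+z_i(e)/4$, for all $e\in U$ and $t\in I_i$.

The prices are step functions of $t$ that change only at endpoints of the intervals, so they are easy to store and integrate.

### 3.2 Analysis

**Lemma 3.1** *If the offline optimum is at most $1$, the algorithm has congestion at most $8\kappa\log_2(24mD)$.*

**Proof:** Consider any finite sequence of arrivals, and let $\bar y_t$ be the prices at its end. Choose the unit of time so that all durations lie in $[1,D]$. This scales the $Y_i$ by a common factor, which preserves (4). Fix a time $t_0$ and define
$$\theta(t)=2^{-|t-t_0|/D},\qquad\Phi=\int_{\mathbb R}\theta(t)\,|y_t|\,dt.$$
The initial value of $\Phi$ is $\Phi_0=2mD/\ln2\le3mD$. Its final value $\bar\Phi$ is finite.

Let $\theta_i$ be the minimum of $\theta$ on $I_i$, so that $\theta_i\le\theta\le2\theta_i$ on $I_i$. By (4), the arrival of $H_i$ raises $\Phi$ by
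$$\frac14\int_{I_i}\theta(t)\,y_t\cdot z_i\,dt\ \le\ \frac{\theta_i}2\,Y_i\cdot z_i\ \le\ \frac{\theta_i}2\,Y_i\cdot x_i^*\ \le\ \frac12\int_{I_i}\theta(t)\,\bar y_t\cdot x_i^*\,dt.$$
Sum over $i$ and use $\sum_{i:\,t\in I_i}x_i^*\le1$. This gives $\bar\Phi-\Phi_0\le\bar\Phi/2$, so $\bar\Phi\le6mD$.

Now let $L$ be the congestion of an element $e$ at time $t_0$. Each $I_i$ containing $t_0$ contains $[t_0-\frac12,t_0]$ or $[t_0,t_0+\frac12]$. So for one of these two intervals, say $J$, the workloads with $I_i\supseteq J$ contribute at least $L/2$. By (4),
$$1+z_i(e)/4\ \ge\ (1+z_i(e))^{1/4}\ \ge\ 2^{x_i(e)/(4\kappa)},$$
and hence $\bar y_t(e)\ge2^{L/(8\kappa)}$ throughout $J$. Since $J$ has length $\frac12$ and $\theta\ge\frac12$ on $J$, we obtain $\frac14\,2^{L/(8\kappa)}\le\bar\Phi\le6mD$. ■

**Unknown optimum:** Let $\Lambda^*<\infty$ be the offline optimum. A workload with no processing demand can be put on one node without creating any load, so we ignore such workloads. The first remaining workload gives a lower bound $\Lambda=\max_pg(p)/\max_{v\in V}c_v>0$ on $\Lambda^*$.

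We proceed in phases. Each phase runs the algorithm on its own arrivals, with fresh prices and capacities $\Lambda c_e$. The phase ends if the oracle gives no answer within its time bound, or if its answer would violate the bound of Lemma 3.1, computed with the duration ratio seen so far. We then discard that answer, double $\Lambda$, and begin a new phase with the current workload.

By Lemma 3.1, a phase with $\Lambda\ge\Lambda^*$ never ends. So the values of $\Lambda$ are at most $2\Lambda^*$ and sum to at most $4\Lambda^*$. The total congestion is at most $32\kappa\log_2(24mD)\,\Lambda^*$, which proves Theorem 1.2.

## 4 Concluding Remarks

We gave elementary proofs of the tree theorem and the online reduction of [4]. We did not revisit its offline reduction or its results on complete graphs. The algorithm of Section 2 has some further properties:

- **Cost close to optimal.** For $0<\varepsilon\le1$, start from $\lambda=\varepsilon\mu/2$ and stop when $|y'|\le(2+2/\varepsilon)\lambda$. By (3), any run with $\lambda\ge\varepsilon\,\mathsf{Opt}/2$ stops. The same proof gives a $(1+\varepsilon,\ O(d\log(n/\varepsilon)))$ bicriteria approximation.
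- **Several resources.** If each server has $s$ resources, let $U$ contain one element for each node-resource pair. The proof is unchanged and the violation is $O(d\log(ns))$.
- **Space.** Each active call stores only its current trial and its best outcome. So the algorithm uses polynomial space for every $d$.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3):486–504, 1997.

[2] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. Pruhs, and O. Waarts. Online load balancing of temporary tasks. In *WADS*, pages 119–130, 1993.

[3] É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

[4] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. Preliminary version in *PODC*, pages 267–276, 2011. Theorem numbers refer to the full version.

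[5] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[6] M. Dinitz, G. Kortsarz, and S. Li. Degrees and network design: New problems and approximations. arXiv:2302.11475, 2023.

[7] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In *FOCS*, 1998.

[8] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. *Algorithmica*, 2022.

[9] S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust s-t path. In *ICALP*, article 106, 2024.

[10] W. Li. Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time. arXiv:2612.27203, 2026.

[11] S. Wang, M. Zafer, and K. K. Leung. Online placement of multi-component applications in edge computing environments. *IEEE Access*, 2017. arXiv:1605.08023.
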